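# Worst-case near-optimality of covariance intersection for scalar state estimation with short messages over unknown sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a scalable distributed filter can gain over covariance intersection (CI) when the sensors do not know the network in advance. For a scalar linear Gaussian system and any sequence of directed graphs on $N$ sensors, the CI filter with adaptive weights is within a factor $N$ of the ideal filter that floods all measurements. The main result is that every filter with messages of $N^{o(1)}$ bits loses a factor $N^{1-o(1)}$ in the worst case, even if it is nonlinear, randomized and unlimited in memory. The loss persists for all time on an unstable time-invariant scalar system with identical sensors and a randomly switching, uniformly jointly strongly connected network. On that system a single measurement has mean square error $1$, and flooding has error $N^{-1+o(1)}$ after a transient. Every short-message filter has network-average error at least $N^{-o(1)}$. Yet a filter that exchanges single estimates attains $N^{-1+o(1)}$ if it is told the graph in advance. The same gap occurs during start-up on a fixed but unknown strongly connected graph.

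## I. Introduction

A fusion center that averages $N$ independent measurements divides their error variance by $N$. A distributed filter tries to obtain this gain with one short message per sensor and sampling period. Its main obstacle is double counting: a sensor cannot tell how much information its neighbors have in common.

He, Xue and Fang [1] describe the resulting dilemma. The networked Kalman filter with optimal gains needs global information. Their consistent distributed Kalman filter (CDKF) is local, but it uses CI [2], whose error bound takes no credit for independence between sensors. Stability and convergence of CI filters are now well studied [1], [3]–[5]. Much work has aimed to recover the lost accuracy, through hybrid consensus [6], inverse covariance intersection [7], or compressed tracking of cross-covariances [8], [9]. This raises the question whether some scalable filter recovers a substantial part of the factor $N$ on every network.

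Known results do not settle it. CI is optimal for one fusion of two estimates with completely unknown correlation [10], but sensors can spend bits to learn about correlations. Push-sum averaging [11] needs out-degrees and time to mix. Duplicate-insensitive sketches [12] need neither, but their accuracy is limited by their size. Lower bounds for aggregation in directed networks [13], and the gap-Hamming bound [14], concern a prescribed function of the inputs, whereas an estimator may use any sufficiently spread weighted average. Statistical lower bounds with a fusion center [15] are compatible with the full gain at $O(\log N)$ bits per sensor. In social learning, commonly observed agents are known to obstruct aggregation [16], [17], but for particular rules of behavior.

This paper gives a negative answer for all filters with messages of $b=N^{o(1)}$ bits. The main contributions are as follows.

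1. A random network is constructed on which $N$ sensors are worth at most $\exp\big(O(\sqrt{\log N\,\log(b\log N)})\big)$ sensors to any $b$-bit protocol. It yields a lower bound at all times on switching graphs (Theorem 3), and at start-up on a fixed strongly connected graph (Theorem 4).
2. For scalar states, the CDKF is within a factor $N$ of flooding on every graph sequence (Theorem 1). No short-message filter improves this worst-case ratio by more than $N^{o(1)}$ (Corollary 1).
3. On the same networks, exchanging single estimates gives a gain of $N^{1-o(1)}$ when the graph is known in advance. The need for global information, observed in [1] for one algorithm, therefore holds for every short-message algorithm.

The proof uses two standard tools: the reduction of close distributions to a biased coin [18], and the level-one inequality [19]. Its one-layer step is related in spirit to lower bounds for estimating correlations [14], [20]. The new ingredient hides a change of the state inside a change of link probabilities, in a way that can be repeated at every layer.

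Section II collects preliminaries, and Section III states the problem. Section IV proves the results. Section V gives two examples, and Section VI concludes.

## II. Preliminaries and Notations

Write $[a:c]$ for the integers from $a$ to $c$. The sensors have public labels in $[1:N]$. At moment $k$, Sensor $i$ hears the set $\mathcal N_{k,i}\ni i$. The measurement of Sensor $j$ at moment $t$ *reaches* $(k,i)$ if there are sensors $l_{t-1}=j,l_t,\dots,l_k=i$ with $l_{s-1}\in\mathcal N_{s,l_s}$ for all $s\in[t:k]$. A graph sequence is *uniformly jointly strongly connected* if, for some $T$, the union of any $T$ consecutive graphs is strongly connected.

The *distance* between probability laws is total variation distance. It is convex and does not increase under processing. For variables generated in succession, it is at most the sum of the largest distances between their conditional laws. A *coin* is a $\pm1$-valued random variable.

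The following standard lemmas are proved in the Appendix.

**Lemma 1.** Let $\mu_1\ll\mu_0$ be probability laws and $0<\delta\le1$. Suppose that $|d\mu_1/d\mu_0-1|\le\delta/2$ on a set $F$ with $\mu_0(F^c),\mu_1(F^c)\le\eta$. Then there are laws $\nu_{+1},\nu_{-1}$ with the following property. For $\theta\in\{0,1\}$, if $U$ is a coin with mean $\theta\delta$, a sample from $\nu_U$ has law within distance $2\eta$ of $\mu_\theta$.

**Lemma 2.** Let $\xi_1,\dots,\xi_m$ be independent with mean zero and $|\xi_c|\le4$. Every event $F$ of positive probability satisfies
$$\sum_c E\{\xi_c\mid F\}^2\le32\ln(1/\Pr(F)).$$

**Lemma 3.** Let $\zeta$ be Gaussian with variance at least $1$, and let $0<t\le1$. Suppose that, for every $z$, the probabilities of $\{\hat\zeta>z+t/2\}$ given $\zeta=z$ and given $\zeta=z+t$ differ by at most $1/2$. Then $E\{(\hat\zeta-\zeta)^2\}\ge t^2/32$.

## III. Problem Formulation and Distributed Filtering Algorithms

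The state and the measurements are scalar and obey
$$
x_{k+1}=A_kx_k+\omega_k\quad(k\ge0),\qquad y_{k,i}=H_{k,i}x_k+v_{k,i}\quad(k\ge1). \tag{1}
$$

**Assumption 1.** The variables $x_0,\omega_k,v_{k,i}$ are independent, zero-mean and Gaussian, with positive variances $P_0,Q_k,R_{k,i}$. The graph sequence is independent of them.

**Definition 1.** In a *$b$-bit filter*, each sensor does the following at each moment, in this order:

1. It takes its measurement.
2. It broadcasts a message of $b$ bits.
3. It receives the labels and messages of its current neighbors.
4. It outputs an estimate $\hat x_{k,i}$.

Messages and estimates are arbitrary measurable functions of everything the sensor has seen and of a shared random seed. The seed is independent of the system and the graphs. The functions may depend on the label, the moment, the whole model (1), and the probability law of the graph sequence.

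**Remark 1.** The definition covers every finite-precision implementation of a filter that exchanges estimates, covariances, samples or sketches once per moment. Memory and computation are unrestricted. Some limit on precision is necessary, since one exact real number can encode all the data.

**Definition 2.** For a given graph sequence, the *flooding variance* $P^*_{k,i}$ is the conditional variance of $x_k$ given all measurements that reach $(k,i)$.

No filter has smaller mean square error, and a filter with unlimited messages attains it. Table I recalls the CDKF for a scalar state.

**Table I. The CDKF of [1] with adaptive weights**

| Step | Operation at Sensor $i$ |
|---|---|
| Initialization | $\hat x_{0,i}=0,\quad P_{0,i}=P_0$ |
| Prediction | $\bar x_{k,i}=A_{k-1}\hat x_{k-1,i},\quad \bar P_{k,i}=A_{k-1}^2P_{k-1,i}+Q_{k-1}$ |
| Update | $\tilde P_{k,i}^{-1}=\bar P_{k,i}^{-1}+H_{k,i}^2/R_{k,i},\quad \phi_{k,i}=\bar x_{k,i}+\tilde P_{k,i}H_{k,i}R_{k,i}^{-1}(y_{k,i}-H_{k,i}\bar x_{k,i})$ |
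| Fusion | $P_{k,i}^{-1}=\sum_jw_{k,i,j}\tilde P_{k,j}^{-1},\quad \hat x_{k,i}=P_{k,i}\sum_jw_{k,i,j}\tilde P_{k,j}^{-1}\phi_{k,j}$ |

The weights form a probability vector on $\mathcal N_{k,i}$. For a scalar state, the adaptive rule of [1] maximizes $P_{k,i}^{-1}$. Thus the weights are supported on the neighbors with smallest $\tilde P_{k,j}$, and $P_{k,i}=\min_{j\in\mathcal N_{k,i}}\tilde P_{k,j}$.

## IV. Performance Analysis

### A. Consistency and Accuracy of the CDKF

The upper bound is elementary.

**Theorem 1.** Under Assumption 1, for the scalar system (1) and every graph sequence, the CDKF satisfies
$$E\{(\hat x_{k,i}-x_k)^2\}\le P_{k,i}\le N P^*_{k,i}\qquad\text{for all }k,i.$$

*Proof.* The first inequality is the consistency property of [1]. Prediction and update preserve it, and fusion takes a convex combination of estimates whose mean square errors are at most $P_{k,i}$.

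Fix $(k,i)$. The measurements of Sensor $j$ that reach $(k,i)$ are those at moments $1,\dots,t_j$, for some $t_j\ge0$. Put
$$g_t(\Omega)=\frac{\Omega}{A_{t-1}^2+Q_{t-1}\Omega},\qquad S_{t,j}=\frac{H_{t,j}^2}{R_{t,j}}\mathbf 1_{t\le t_j}.$$
Starting from $1/P_0$, define
$$\Omega_t^j=g_t(\Omega^j_{t-1})+S_{t,j},\qquad \Omega^*_t=g_t(\Omega^*_{t-1})+\sum_jS_{t,j}.$$
Then $\Omega_k^*=1/P^*_{k,i}$. The map $g_t$ is nondecreasing, and it is subadditive because $g_t(\Omega)/\Omega$ is nonincreasing. Induction gives $\Omega^*_t\le\sum_j\Omega^j_t$.

For each $j$, take a path $l_0,\dots,l_k=i$ with $l_{t-1}\in\mathcal N_{t,l_t}$ for all $t$, and $l_{t-1}=j$ for $t\le t_j$. Along it,
$$P_{t,l_t}^{-1}\ge g_t(P_{t-1,l_{t-1}}^{-1})+S_{t,j}.$$
Hence $P_{k,i}^{-1}\ge\max_j\Omega^j_k\ge\Omega_k^*/N$. **Q.E.D.**

### B. A Random Network That Prevents Averaging

From now on, $1\le b\le N$ and $N$ exceeds an absolute constant. Set
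$$
B=(b+5)\ln N,\qquad \Lambda=\sqrt{\ln N\,\ln B},\qquad \Gamma=e^{25\Lambda}. \tag{2}
$$
If $b=N^{o(1)}$, then $\Gamma=N^{o(1)}$. The construction uses the parameters
$$
J=\lceil \ln N/\Lambda\rceil,\qquad L=\lceil\log_2N\rceil,\qquad G=2(L+1),
$$
$$
m=\big\lfloor (N/(12G))^{1/J}\big\rfloor,\qquad \kappa=20B,\qquad \varepsilon=\frac1{40m^2\kappa^{J+1}}.
$$
For large $N$ we have $\sqrt{\ln N}\le\Lambda\le\sqrt2\ln N$, $J\le2\Lambda/\ln B$ and $\ln\kappa\le2\ln B$. Therefore
$$
J\le\min\{\Lambda,\ln N\},\qquad e^{\Lambda/3}\le m\le e^{\Lambda},\qquad \varepsilon\ge e^{-11\Lambda}. \tag{3}
$$
In particular, $m$ grows faster than any power of $\ln N$.

**Definition 3.** The random network $\mathcal D_j$ has public layers $V_0,\dots,V_j$. The top layer consists of one sensor, the *terminal*. Each layer $V_{l-1}$ is publicly divided into $m$ classes of size $|V_l|+1$. The following is done independently for every $l\in[1:j]$ and every class $c$ of $V_{l-1}$.

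1. A uniformly random bijection assigns the members of the class to one *hub* $h_c$ and one *private sensor* $p_{u,c}$ for each $u\in V_l$.
2. A number $\rho_c$ is drawn uniformly from $[1/4,3/4]$.
3. Each $u\in V_l$ independently takes $h_c$ as its $c$th *input* with probability $\rho_c$, and takes $p_{u,c}$ otherwise.

Thus every sensor outside $V_0$ has $m$ inputs. It sees their labels, but is not told which are hubs. Deleting $V_0$ from $\mathcal D_j$ leaves $\mathcal D_{j-1}$. Since $|V_l|\le3m^{j-l}$, the network $\mathcal D_J$ has at most $6m^J\le N/(2G)$ sensors.

**Lemma 4.** Let $\mathcal A$ be the set of sensors in $V_0$ that have a path to the terminal of $\mathcal D_J$. Then $E\{1/|\mathcal A|\}\le e^{4\Lambda}/N$.

*Proof.* By Hoeffding's inequality, a given sensor outside $V_0$ has fewer than $m/8$ private inputs with probability at most $e^{-m/32}$. Private inputs of different sensors are distinct. So, except with probability $Ne^{-m/32}$,
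$$|\mathcal A|\ge(m/8)^J\ge N/(12G\cdot16^J).$$
Always $|\mathcal A|\ge1$, and (3) gives the claim. **Q.E.D.**

In a *protocol* on $\mathcal D_j$, each sensor holds a datum and emits one message taking at most $N^b$ values. The message is a function of its datum and of the labels and messages of its inputs. The data are independent of the network.

Suppose that the data are independent coins with mean $\theta\delta$, where $\theta\in\{0,1\}$. Let $\Delta_j(\delta)$ be the largest distance, over all protocols, between the two laws of the terminal's message. By convexity, it also bounds randomized protocols.

The next lemma is the main step. A sensor with $m$ independent inputs could amplify a small bias by about $\sqrt m$. In this network, a layer is worth an amplification of only $\kappa$, however large $m$ is.

**Lemma 5.** For $j\in[1:J]$ and $0<\delta\le1/(40m^2\kappa)$,
$$\Delta_j(\delta)\le\Delta_{j-1}(\kappa\delta)+2m\delta+32|V_1|N^{-4}.$$

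*Proof.* Fix a protocol. Let $X_c$ be the coin of the hub in class $c$ of $V_0$. Let the *environment* $\mathcal E$ consist of the bijections, the numbers $\rho_c$ and the coins $X_c$, for the $m$ classes of $V_0$.

**Step 1: changing the link probabilities.** Replace the experiment $\theta=1$ by the following one.

- The environment has the same law as under $\theta=0$, so the hub coins are fair.
- Each $u\in V_1$ selects $h_c$ with probability $\rho_c(1-\delta X_c)$.
- All other coins have mean $\delta$, and the higher layers are unchanged.

Only the law of the $m$ pairs (hub coin, selection probability) has changed. A coin of mean $\delta$ is at distance $\delta/2$ from a fair coin. Scaling the uniform law on $[1/4,3/4]$ by $1\pm\delta$ moves it by distance at most $3\delta/2$. The replacement therefore costs at most $2m\delta$.

In the rest of the proof, $\Pr_0$ and $E_0$ refer to $\theta=0$, and $\Pr_1$ to the new experiment. Under either law, the messages of the sensors in $V_1$ are independent given $\mathcal E$.

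**Step 2: the likelihood ratio of one message.** Fix $u\in V_1$. Let $Z$ be its message, $U$ its own coin, and $Y_c$ the coin of $p_{u,c}$, whether or not that sensor is selected. Then $Z$ is a function of $U$ and of the labels and coins of the selected inputs. Put $s_c=\rho_cX_c+(1-\rho_c)Y_c$, and define
$$
(\psi_c,\chi_c)=\begin{cases}\big(-s_c/\rho_c,\ 0\big)&\text{if $u$ selects }h_c,\\[2pt]
\big(s_c/(1-\rho_c),\ \rho_cX_cY_c/(1-\rho_c)\big)&\text{otherwise.}\end{cases}
$$
Thus $|s_c|\le1$, $|\psi_c|\le4$ and $|\chi_c|\le3$. Let $\ell_c=1+\delta\psi_c+\delta^2\chi_c$.

If the hub is selected, the average of $\ell_c$ over the unseen fair coin $Y_c$ is $1-\delta X_c$. Otherwise,
$$\ell_c=\Big(1+\frac{\delta\rho_cX_c}{1-\rho_c}\Big)(1+\delta Y_c).$$
In each case this is the likelihood ratio of the label and coin of the $c$th input, given $\mathcal E$. By independence across classes,
$$
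\frac{\Pr_1(Z=z\mid\mathcal E)}{\Pr_0(Z=z\mid\mathcal E)}=E_0\Big\{(1+\delta U)\prod_c\ell_c\ \Big|\ Z=z,\mathcal E\Big\}. \tag{4}
$$

The deviations from $1$ of the $m+1$ factors have absolute sum at most $6m\delta\le1$. Since $e^x-1-x\le x^2$ on $[0,1]$, with $S=\sum_c\psi_c$ we obtain
$$
\Big|(1+\delta U)\prod_c\ell_c-1-\delta S\Big|\le\delta+3m\delta^2+36m^2\delta^2\le2\delta. \tag{5}
$$
Also, the ratio (4) is at most $e^{6m\delta}\le2$.

**Step 3: a short message reveals little about $S$.** All probabilities in this step are under $\Pr_0$. Let $\alpha_c<\beta_c$ be the labels $h_c,p_{u,c}$ in increasing order. Define:

- $\tau_c=1$ if $\alpha_c$ is the hub, and $\tau_c=-1$ otherwise;
- $\pi_c\in\{\rho_c,1-\rho_c\}$, the probability that $u$ selects $\alpha_c$;
- $r_c$, the indicator that $u$ selects $\alpha_c$;
- $\mathcal W$, the list of all $\alpha_c,\beta_c,\pi_c$ together with the coins of $\alpha_c$ and $\beta_c$.

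The number $s_c$ is the average of these two coins with weights $\pi_c$ and $1-\pi_c$, so it is a function of $\mathcal W$. Checking the four cases gives
$$
\psi_c=-\tau_cs_c\xi_c,\qquad \xi_c=\frac{r_c}{\pi_c}-\frac{1-r_c}{1-\pi_c}. \tag{6}
$$

Exchange the roles of $h_c$ and $p_{u,c}$ and replace $\rho_c$ by $1-\rho_c$, keeping each sensor's coin and the label selected by $u$. This preserves the probability law and $(\mathcal W,r,U)$, and it flips only $\tau_c$. Hence $\tau$ is uniform on $\{\pm1\}^m$ and independent of $(\mathcal W,r,U)$. As $Z$ is a function of $(\mathcal W,r,U)$, the vector $\tau$ is independent of $(\mathcal W,Z)$.

The law of $(r,U)$ given $(\mathcal E,Y)$ depends only on $\mathcal W$. So (6) yields
$$
S':=E_0\{S\mid Z,\mathcal E,Y\}=-\sum_c\tau_cs_c\gamma_c,\qquad \gamma_c=E_0\{\xi_c\mid Z,\mathcal W\}.
$$
Given $\mathcal W$, the $\xi_c$ are independent, centered and bounded by $4$. Messages of conditional probability less than $e^{-B}$ have total probability at most $N^be^{-B}=N^{-5}$. For every other message, Lemma 2 gives $\sum_c\gamma_c^2\le32B$. Hoeffding's inequality for the signs $\tau_c$ now gives
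$$\Pr\nolimits_0(|S'|>8B)\le N^{-5}+2e^{-B}\le2N^{-5}.$$

Since $|S'|\le4m$,
$$|E_0\{S\mid Z,\mathcal E\}|\le8B+4m\Pr\nolimits_0(|S'|>8B\mid Z,\mathcal E).$$
By Markov's inequality,
$$
\Pr\nolimits_0\big(|E_0\{S\mid Z,\mathcal E\}|>8B+1\big)\le8mN^{-5}\le8N^{-4}. \tag{7}
$$

**Step 4: deleting a layer.** Given $\mathcal E$, let $F_u$ be the set of messages with $|E_0\{S\mid Z,\mathcal E\}|\le8B+1$. By (4) and (5), the likelihood ratio on $F_u$ is within $(8B+3)\delta\le\kappa\delta/2$ of $1$. Under both laws, $F_u^c$ has conditional probability at most $\eta_u=2\Pr_0(Z\notin F_u\mid\mathcal E)$. By (7), $E\{\eta_u\}\le16N^{-4}$.

By Lemma 1, the message of each $u\in V_1$ can be generated from an independent coin of mean $\theta\kappa\delta$, by a rule that depends on $\mathcal E$ but not on $\theta$. The total error, averaged over $\mathcal E$, is at most $32|V_1|N^{-4}$. It arises only for $\theta=1$, because the construction in Lemma 1 is exact for $\theta=0$.

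A sensor in a higher layer can turn a coin of mean $\theta\kappa\delta$ into one of mean $\theta\delta$: it keeps the coin with probability $1/\kappa$ and otherwise tosses a fair one. The links of the higher layers are independent of $\mathcal E$. For each $\mathcal E$ we have thus obtained a randomized protocol on $\mathcal D_{j-1}$ with coins of mean $\theta\kappa\delta$. Its distance is at most $\Delta_{j-1}(\kappa\delta)$. Averaging over the common law of $\mathcal E$ and adding the two errors completes the proof. **Q.E.D.**

**Theorem 2.** Let the sensors of $\mathcal D_J$ hold independent Gaussian vectors with identity covariance. Suppose that each mean vector differs between two hypotheses by at most $\varepsilon$ in Euclidean norm. Then, for every protocol, the two laws of the terminal's message are within distance $1/m$.

*Proof.* For a shift of norm $\varepsilon'\le\varepsilon$, the likelihood ratio is $\exp(\varepsilon'g-\varepsilon'^2/2)$, where $g$ has law $\mathcal N(\theta\varepsilon',1)$. On $\{|g|\le B\}$ it is within $4B\varepsilon\le\kappa\varepsilon/2$ of $1$. The complement has probability at most $N^{-4}$ under each hypothesis. By Lemma 1, all data can be replaced by coins of mean $\theta\kappa\varepsilon$, at a total cost of at most $2N^{-3}$.

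Apply Lemma 5 with $\delta=\kappa\varepsilon,\dots,\kappa^J\varepsilon$, and use $\Delta_0(\delta)\le\delta/2$. The distance is at most
$$
\tfrac12\kappa^{J+1}\varepsilon+2m\varepsilon\sum_{l=1}^J\kappa^l+34N^{-3}\le m\kappa^{J+1}\varepsilon+34N^{-3}\le\frac1m .
$$
**Q.E.D.**

### C. A Lower Bound at All Moments

Expectations below include the random graphs.

**Theorem 3.** Let $N$ be sufficiently large, $1\le b\le N$, and $d\in\{1,m\}$. Consider (1) under Assumption 1, with
$$A_k=a:=2^{1/d},\qquad Q_k=1/N,\qquad H_{k,i}=R_{k,i}=P_0=1.$$
There is a random graph sequence, every realization of which is uniformly jointly strongly connected and has $|\mathcal N_{k,i}|\le1+m/d$, such that the following hold.

**(i)** Every $b$-bit filter satisfies
$$\frac1N\sum_{i=1}^NE\{(\hat x_{k,i}-x_k)^2\}\ge\frac1\Gamma\qquad\text{for all }k\ge1.$$

**(ii)** For all $i$ and all $k>Jd$, $E\{P^*_{k,i}\}\le\Gamma/N$. This bound is also achieved by a linear filter that broadcasts one number per moment and knows the graphs $Jd$ moments ahead.

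For $d=1$, the system is $x_{k+1}=2x_k+\omega_k$. For $d=m$, the instability is slight and each sensor hears at most one other sensor per moment.

*Proof.* **Step 1: the graphs.** Divide the sensors into $G$ groups of nearly equal size, and divide time into epochs of $Jd+1$ moments. The groups are used cyclically, one per epoch. In each epoch, an independent copy of $\mathcal D_J$ is placed inside the current group. The placement is public, and the role of terminal rotates through the members of the group.

In the $l$th block of $d$ moments, the sensors of $V_l$ hear their inputs: all at once if $d=1$, and one class per moment if $d=m$. At the last moment of the epoch, everyone hears the terminal. There are no other links.

The degree bound is immediate. Every sensor is a terminal at bounded intervals, which gives uniform joint strong connectivity. Within an epoch, each sensor can be heard at only one, publicly known, moment.

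**Step 2: isolating one unknown.** Fix $k$, and define a window $I$ and a variable $\zeta$ by
$$
(I,\zeta)=\begin{cases}\big([k-Ld+1:k],\ a^{Ld-1}\omega_{k-Ld}\big),&k>Ld,\\ \big([1:k],\ a^kx_0\big),&k\le Ld.\end{cases}
$$
In both cases $\zeta$ has variance at least $1$. Condition on the following variables, which are jointly independent of $\zeta$:

- the seed;
- those of $x_0,\omega_0,\omega_1,\dots$ not used to define $\zeta$;
- all measurement noises before $I$;
- the networks of all epochs that end before $I$.

For $s\in I$, the state $x_s$ is now $a^{s-k}\zeta$ plus a known constant. Given $\zeta$, the sensors' measurement vectors in $I$ are independent Gaussian vectors with identity covariance. Put $t=\varepsilon/(2m)$. Changing $\zeta$ from $z$ to $z+t$ moves each mean vector by at most
$$t\Big(\sum_{s\ge0}a^{-2s}\Big)^{1/2}\le t\sqrt{4d/3}\le\varepsilon .$$

**Step 3: proof of (i).** The window meets at most $L+1=G/2$ epochs. Their networks lie in different groups and contain at most $N/4$ sensors in total. Let $i$ be any other sensor. Its estimate is a function of its own measurements in $I$ and of the terminal broadcasts made in $I$.

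Given $\zeta$, the network and the measurements of each of these epochs' groups are independent of those of the other groups. Once the earlier terminal broadcasts are fixed, the next one is the output of a protocol on $\mathcal D_J$, in which each sensor's datum is its measurement vector in $I$. This also holds for an epoch that begins before $I$, since its network has not been conditioned on.

By Theorem 2, each broadcast contributes at most $1/m$ to the distance between the cases $\zeta=z$ and $\zeta=z+t$. The measurements of Sensor $i$ are independent of the broadcasts given $\zeta$, and contribute at most $\varepsilon$. The total is at most $(L+1)/m+\varepsilon\le1/2$.

Lemma 3 gives $E\{(\hat x_{k,i}-x_k)^2\}\ge t^2/32$. This holds for at least half of the sensors, and $t^2/64\ge1/\Gamma$ by (3).

**Step 4: proof of (ii).** Let $s$ be the first moment of the latest epoch completed by moment $k$, so that $k-s\le2Jd$. The measurements $y_{s,l}$, $l\in\mathcal A$, of that epoch reach $(k,i)$. Consider the estimate
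$$a^{k-s}|\mathcal A|^{-1}\sum_{l\in\mathcal A}y_{s,l}.$$
By Lemma 4 and (3), its mean square error is at most
$$16^J\big(E\{1/|\mathcal A|\}+2Jd/N\big)\le\Gamma/N.$$

If the network is known at moment $s$, choose a directed tree that joins $\mathcal A$ to the terminal. Each sensor of the tree broadcasts the average of the measurements at the leaves below it. This is a weighted average of its children's numbers. The terminal broadcasts the full average, and every sensor predicts from the latest such broadcast. **Q.E.D.**

**Corollary 1.** In the setting of Theorem 3, for every $b$-bit filter and every $k>Jd$, there are a deterministic graph sequence and a sensor $i$ with
$$E\{(\hat x_{k,i}-x_k)^2\}\ge N\Gamma^{-2}P^*_{k,i}.$$
Hence the worst-case ratio to flooding is at least $N^{1-o(1)}$ whenever $b=N^{o(1)}$. For fixed $c>0$, a worst-case ratio of $N^{1-c}$ requires $b\ge N^{\Omega(c^2)}$.

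*Proof.* If the inequality failed for all realizations and sensors, averaging would contradict Theorem 3. Finally, $\Gamma^2\ge N^c$ implies $\ln B\ge(c/50)^2\ln N$. **Q.E.D.**

**Remark 2.** The filter in part (ii) needs only $O(\log N)$ bits per message. Round each average to a multiple of $1/N$ and send it modulo $N$. The receiver chooses the representative nearest to its own measurement at moment $s$. If all $|v_{s,l}|\le N/8$, decoding is correct and the rounding error is at most $(J+1)/N$. The other case has probability at most $2Ne^{-N^2/128}$, and the decoded value is still within $N/2$ of the receiver's measurement. Both effects are negligible. The gap in Theorem 3 thus separates filters that know the graph from filters that do not, at the same message length.

**Remark 3.** Parts (i) and (ii) remain true if every link is made bidirectional, although the degree bound is lost. A reversed link delivers a message only after its recipient has sent the one message that matters in that epoch. The recipient's group is not used again within the window, so Step 3 is unchanged.

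### D. A Fixed Strongly Connected Network

**Theorem 4.** Let $N$ be sufficiently large and $1\le b\le N$. Consider (1) under Assumption 1, with $A_k=R_{k,i}=P_0=1$ and $Q_k=1/N$. There are constants $H_{k,i}=H_i\in\{0,1\}$, a sensor $u$, and a random time-invariant strongly connected graph such that
$$E\{P^*_{J,u}\}\le\Gamma/N,\qquad E\{(\hat x_{J,u}-x_J)^2\}\ge1/\Gamma$$
for every $b$-bit filter.

*Proof.* Keep all links of one copy of $\mathcal D_J$ permanently present, and let $u$ be its terminal. Form a directed path $q_1\to\dots\to q_J$ from $J$ other sensors. Give these $H_i=0$, and give all other sensors $H_i=1$. Let $q_1$ hear everyone, and let everyone hear $q_J$. This graph is strongly connected.

The measurements $y_{1,l}$, $l\in\mathcal A$, reach $(J,u)$. Hence $E\{P^*_{J,u}\}\le E\{1/|\mathcal A|\}+J/N\le\Gamma/N$.

Condition on the seed, the process noises, and the measurement noises of the path. This fixes the first $J$ messages of $q_J$. Regard the first $J$ messages of each sensor of $\mathcal D_J$ as one message, which takes at most $2^{Jb}\le N^b$ values. Any threshold test on $\hat x_{J,u}$ is then the terminal's message in a protocol on $\mathcal D_J$. Shifting $x_0$ by $t=\varepsilon/(2m)$ moves each mean vector by $t\sqrt J\le\varepsilon$. Theorem 2 and Lemma 3 give an error of at least $t^2/32\ge1/\Gamma$. **Q.E.D.**

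**Remark 4.** Theorem 4 also holds if sensors know their out-degrees. Let unused sensors listen to those of $\mathcal D_J$ so that all these out-degrees equal a fixed number. The extra listeners cannot affect $\mathcal D_J$ within $J$ moments.

## V. Example Studies

### A. Plain Averaging

Let the sensors of $V_0$ measure a constant with unit noise variance, and let every other sensor of $\mathcal D_J$ average its inputs. The $m$ hubs of $V_0$ receive expected total weight $1/2$. By the Cauchy–Schwarz and Jensen inequalities, the terminal's mean square error is at least $1/(4m)$. This holds although $N^{1-o(1)}$ measurements typically reach it when $b=N^{o(1)}$.

One might try to identify the hubs and subtract their contribution. That contribution depends on the unknown $\rho_c$ as well as on the hubs' values. Lemma 5 shows that small changes in the $\rho_c$ conceal most of the effect of a change in the state.

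### B. Comparison of Filters

Take $d=1$ in Theorem 3, and let $b$ be any fixed power of $\log N$. Table II lists the errors after the transient. Its first row is the positive solution of the scalar Riccati equation, and its last row follows from $\tilde P_{k,i}\le1$.

**Table II. Network-average mean square error**

| Filter | Error |
|---|---|
| Centralized Kalman filter, steady state | $(1+\sqrt5)/(4N)$ |
| Unlimited messages, unknown graph | $N^{-1+o(1)}$ |
| $O(\log N)$-bit messages, known graph | $N^{-1+o(1)}$ |
| Any $b$-bit filter, unknown graph | at least $N^{-o(1)}$ |
| CDKF | at most $1$ |

## VI. Conclusion

For scalar states, the CDKF loses at most a factor $N$ against flooding. On networks that are not known in advance, every filter with $N^{o(1)}$-bit messages loses $N^{1-o(1)}$ in the worst case. A better exponent therefore requires polynomially long messages, knowledge of the graph, or a restricted class of networks or systems.

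The lower bounds are asymptotic, and their constants have not been optimized. They do not cover a known graph, or the long-run error on a fixed graph that the sensors have time to learn. The upper bound for the CDKF is proved only for scalar states. The exact order of the factor $\Gamma$ remains open.

## Appendix

### A. Proof of Lemma 1

Let $f=(d\mu_1/d\mu_0-1)\mathbf 1_F$ and $\bar f=\int f\,d\mu_0=\mu_1(F)-\mu_0(F)$. Then $|\bar f|\le\min\{\eta,\delta/2\}$, so
$$\nu_{\pm1}=\big(1\pm(f-\bar f)/\delta\big)\mu_0$$
are probability laws. A sample from $\nu_U$ has law $(1+\theta(f-\bar f))\mu_0$. For $\theta=0$ this is exactly $\mu_0$. For $\theta=1$, its difference from $\mu_1$ has $L^1$ norm at most $|\bar f|+\mu_0(F^c)+\mu_1(F^c)\le3\eta$. The distance is half of that norm. **Q.E.D.**

### B. Proof of Lemma 2

Let $\gamma=E\{\xi\mid F\}\in\mathbb R^m$. By Jensen's inequality and Hoeffding's lemma,
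$$e^{\lambda\|\gamma\|^2}\le E\{e^{\lambda\gamma^T\xi}\mid F\}\le e^{8\lambda^2\|\gamma\|^2}/\Pr(F).$$
Take $\lambda=1/16$. **Q.E.D.**

### C. Proof of Lemma 3

Let $r(z)=E\{(\hat\zeta-z)^2\mid\zeta=z\}$. The two error probabilities of the threshold test sum to at least $1/2$, so $r(z)+r(z+t)\ge t^2/8$. If $p$ is the density of $\zeta$, then
$$2E\{(\hat\zeta-\zeta)^2\}\ge\frac{t^2}{8}\int\min\{p(z),p(z+t)\}\,dz\ge\frac{t^2}{16}.$$
The last inequality holds because $t$ is at most one standard deviation. **Q.E.D.**
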